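\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ESS}{\operatorname{ESS}}

\title{The Exact Limit of Variance Reduction\\ for Stochastic Gradient Sampling Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

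\begin{document}
\maketitle

\begin{abstract}
Non-reversible perturbations lower the asymptotic variance of Langevin dynamics per unit of time. We determine how far any algorithm can lower it per gradient evaluation, for high-dimensional Gaussian targets whose precision matrix has spectrum in $[m,L]$. Let $e(\lambda)$ be the number of effective samples per gradient for the second moment along an eigenvector with eigenvalue $\lambda$, and let $\sigma^2$ be the variance of the gradient noise. In a sense that becomes exact when many scales are present, the attainable functions $e$ are those with
\[
\int_m^L e(\lambda)\sqrt{L/\lambda}\;\frac{d\lambda}{\lambda}\le4\pi
\qquad\text{and}\qquad
e(\lambda)\le\frac{2\lambda}{\sigma^2}.
\]
The first constraint binds every adaptive randomized algorithm that returns a probability measure, even with exact gradients. Its proof attaches one factor of a matrix Blaschke product to each query. The second binds every algorithm whose queries are no more dispersed than the target. A non-reversible scheme with logarithmically many momenta attains both. In particular, no sampler achieves square-root acceleration at all scales at once. With exact gradients, the best simultaneous cost of an effective sample is $(1+o(1))\frac{\log(L/m)}{4\pi}\sqrt{L/\lambda}$ gradients. With noisy gradients, the gain over a reversible baseline is at most a factor $1+2L/\sigma^2$.
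\end{abstract}

\section{Introduction}

Bayesian inference and molecular simulation require expectations under a distribution $\mu(d\theta)\propto\exp(-U(\theta))d\theta$ on $\R^d$. In high dimension these are usually computed by \emph{Langevin algorithms}, whose cost is the number of evaluations of $\nabla U$ or of an unbiased \emph{stochastic gradient} \cite{WT11}. Many such algorithms discretize the \emph{generalized non-reversible Langevin dynamics} \cite{MCF15}
\begin{equation}\label{eq:gnld}
d\mathbf z_t=-(\mathcal D+\mathcal Q)\nabla H(\mathbf z_t)\,dt+\sqrt{2\mathcal D}\,d\mathbf B_t,
\qquad \mathbf z=(\theta,r),\quad H(\mathbf z)=U(\theta)+\tfrac12\|r\|^2,
\end{equation}
where $\mathcal D\succeq0$ and $\mathcal Q^\top=-\mathcal Q$.

In continuous time the term $\mathcal Q$ never increases the asymptotic variance of a time average \cite{DLP16,RS16}. Ni, Wang, Wang and Zhu \cite{NWWZ26} carried this comparison over to the stochastic gradient Euler scheme for \eqref{eq:gnld}, called SG-GNLMC. They show that its fluctuation constant tends to the continuous-time one as the stepsize vanishes, if the gradient noise stays bounded. Two questions remain. First, their constant is a variance per unit of time, and rescaling $\mathcal D$ and $\mathcal Q$ makes it as small as one likes. So it does not say how much can be gained at a given cost. Second, they leave out the high-variance regime, in which the gradient noise competes with the injected noise.

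Both questions are already substantial for a Gaussian target whose precision matrix has spectrum in $[m,L]$. Consider the squared coordinate along an eigenvector with eigenvalue $\lambda$. Overdamped schemes need order $L/\lambda$ gradients per effective sample of this observable. Underdamped dynamics with friction $\gamma$ has integrated autocorrelation time $1/\gamma+\gamma/\lambda$ and allows steps of order $L^{-1/2}$. It reaches the accelerated cost $\sqrt{L/\lambda}$, but only for $\lambda$ near $\gamma^2$. Ceriotti, Bussi and Parrinello \cite{CBP10} fitted the coefficients of \eqref{eq:gnld} numerically to accelerate a whole range of $\lambda$. They observed that the efficiency declines slowly as the range widens, however many auxiliary variables are used. More recently, \cite{ZMSZ26} optimized the skew perturbation of the unadjusted Langevin algorithm, and \cite{YWZ26} bounded the worst-case asymptotic variance of underdamped dynamics. Each of these works concerns a particular family of samplers.

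Lower bounds for arbitrary algorithms have focused on the cost of one sample. Chewi, de Dios Pont, Li, Lu and Narayanan \cite{CDLLN23} proved that one Gaussian sample needs $\Omega(\min\{\sqrt\kappa,d\})$ queries, where $\kappa=L/m$, and \cite{ZS26} treats the high-accuracy problem. For stochastic gradients see \cite{CBL22,CCDR26}. Such bounds do not describe the variance of a long run, or how different observables compete for the same gradients.

We describe this competition for all algorithms, with sharp constants. Our contributions are the following.
\begin{enumerate}[label=(C\arabic*)]
\item We prove a non-asymptotic \emph{budget inequality} (Theorem~\ref{thm:budget}). The efficiencies of any algorithm, measured against square-root acceleration and integrated over $\log\lambda$, total at most $4\pi$, up to a smoothing over neighboring scales. The algorithm may be nonlinear, adaptive and biased. To our knowledge, no algorithm-independent inequality of this kind was known with any constant.
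\item We show that the budget and the noise cap $2\lambda/\sigma^2$ are the only obstructions (Theorem~\ref{thm:region}). The price of accelerating every scale is therefore asymptotically $\frac1{4\pi}\log\min\{\kappa,L^2/\sigma^4\}$ (Corollary~\ref{cor:log}).
\item For SG-GNLMC, the budget inequality holds in every fixed dimension, for all $\mathcal D$, $\mathcal Q$ and stepsizes (Proposition~\ref{prop:gnlmc}). In the high-variance regime, the benefit of non-reversibility disappears (Proposition~\ref{prop:baseline}).
\end{enumerate}

Several ingredients come from earlier work. Reducing adaptive algorithms to Krylov methods by rotation invariance follows \cite{SER18,CDLLN23}. The matrix Blaschke factors are Potapov's \cite{Pot55}. Analytic function theory was used in \cite{UPS23} to limit the rate of time-invariant optimization methods. The noise cap is a standard application of the van Trees inequality \cite{GL95}. Our sampler combines the many-friction idea of \cite{CBP10,LSZG19} with the use of gradient noise as thermal noise \cite{MHB17,MW18}. The form of the budget recalls Kraft's inequality and the logarithmic price of universal restarts \cite{LSZ93}. The main new step is Lemma~\ref{lem:blaschke}.

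\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mu(h)=\int h\,d\mu$. The symbol $A^\top$ denotes the transpose without conjugation, also for complex $A$, and $\re A$ is the entrywise real part. Logarithms are natural, and $1/0=\infty$.

\section{Model and Assumptions}

Fix $0<m<L$ and $\sigma\ge0$, all known to the algorithm, and put $\kappa=L/m$.

\begin{assumption}[Targets and oracle]\label{ass:model}
The potential is $U(\theta)=\frac12\theta^\top P\theta$ on $\R^d$, where $d$ is arbitrary and $P$ is an unknown symmetric matrix with $mI\preceq P\preceq LI$. The $n$-th query $x_n\in\R^d$ is answered by
\[
G_n=Px_n+\sigma\zeta_n,
\]
where the $\zeta_n$ are independent standard Gaussian vectors.
\end{assumption}

An \emph{$N$-query sampler} consists, in each dimension, of a measurable randomized rule that chooses $N$ queries sequentially and then returns a probability measure $\widehat\mu$ on $\R^d$. When $\sigma=0$, a query also reveals the value of $U$ and can serve as a Hessian--vector product. The model thus contains Metropolis-adjusted and Hamiltonian methods, adaptive preconditioning, interacting or weighted particles, and variational approximations.

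The \emph{effective sample size} of an observable $h$ is
\[
\ESS(h):=\frac{\operatorname{Var}_\mu(h)}{\E\,(\widehat\mu(h)-\mu(h))^2}.
\]
Linear observables give no constraint, since symmetrizing $\widehat\mu$ integrates them exactly. We therefore use $h_u(\theta):=(u^\top\theta)^2$, where $u$ is a unit vector with $Pu=\lambda u$. For this observable,
\begin{equation}\label{eq:ess}
\E\,(\lambda\widehat\mu(h_u)-1)^2=2/\ESS(h_u).
\end{equation}

\begin{definition}\label{def:profile}
A \emph{profile} is a continuous function $e:[m,L]\to(0,\infty)$. An $N$-query sampler \emph{guarantees} $e$ if $\ESS(h_u)\ge Ne(\lambda)$ for all $d$, all $P$ and all eigenpairs $(\lambda,u)$ of $P$. The profile is \emph{achievable} if there are $\beta_N\to0$ and, for all large $N$, $N$-query samplers that guarantee $(1-\beta_N)e$. It is \emph{locally achievable} if, in addition, their queries always satisfy
\begin{equation}\label{eq:local}
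\frac1N\sum_n\E\,h_u(x_n)\le(1+\beta_N)\,\mu(h_u).
\end{equation}
\end{definition}

\begin{remark}[Locality]
If $\widehat\mu$ is the empirical measure of the queries, as in \cite{NWWZ26}, then \eqref{eq:local} follows from \eqref{eq:ess} after enlarging $\beta_N$. Some condition of this type is needed for the noise to matter. Otherwise a sampler could query $tx$ for a huge $t$ and divide the answer by $t$.
\end{remark}

The \emph{efficiency} of a profile relative to square-root acceleration is
\[
\varrho(\lambda):=e(\lambda)\sqrt{L/\lambda}.
\]
Extend $\varrho$ by zero outside $[m,L]$. For $R>1$, define the lower and upper integrals
\[
\mathcal I_R^-(e):=\int_{R^2m}^{L/R^2}\ \inf_{[a/R,\,aR]}\varrho\ \frac{da}a,
\qquad
\mathcal I_R^+(e):=\int_0^\infty\ \sup_{[a/R,\,aR]}\varrho\ \frac{da}a,
\]
with $\mathcal I_R^-(e)=0$ if $\kappa\le R^4$. They bracket $\int\varrho\,d\lambda/\lambda$. Both are close to it when $\varrho$ is spread over many scales and varies slowly in $\log\lambda$.

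\section{Main Results}

\subsection{The budget inequality and the achievable profiles}

Our first theorem applies to every sampler, at every noise level and for a finite number of queries.

\begin{theorem}[Budget inequality]\label{thm:budget}
Let Assumption~\ref{ass:model} hold and let $R>1$. If an $N$-query sampler guarantees a profile $e$ with $Ne(\lambda)>2R$ on $[m,L]$, then
\begin{equation}\label{eq:budget}
\bigl(1-15R^{-1/2}\bigr)\,\mathcal I_R^-(e)\le4\pi.
\end{equation}
In particular, every achievable profile satisfies \eqref{eq:budget} for all $R>1$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:proof-budget}.
\end{proof}

The second theorem adds the effect of the noise and gives the converse.

\begin{theorem}[Achievable profiles]\label{thm:region}
Let Assumption~\ref{ass:model} hold and let $e$ be a profile.
\begin{enumerate}[label=(\roman*)]
\item If $e$ is locally achievable, then $e(\lambda)\le2\lambda/\sigma^2$ on $[m,L]$, and \eqref{eq:budget} holds for all $R>1$.
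\item For every $\eps\in(0,1)$ there is $R_0$, depending only on $\eps$, with the following property. If $e(\lambda)\le2\lambda/\sigma^2$ on $[m,L]$ and $\mathcal I_R^+(e)\le4\pi$ for some $R\ge R_0$, then $(1-\eps)e$ is locally achievable.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Section~\ref{sec:proof-cap} and part (ii) in Section~\ref{sec:proof-design}.
\end{proof}

\begin{corollary}[The price of simultaneous acceleration]\label{cor:log}
Put $\Lambda=\log\min\{\kappa,L^2/\sigma^4\}$. Fix $\eps\in(0,1)$, $A_1>0$, $A_2>4\pi$ and a continuous $\psi:[0,1]\to(0,\infty)$. The following statements hold once $\Lambda$ is large enough.
\begin{enumerate}[label=(\roman*)]
\item The profile $\displaystyle(1-\eps)\min\Bigl\{\frac{2\lambda}{\sigma^2},\ \frac{4\pi}\Lambda\sqrt{\lambda/L}\Bigr\}$ is locally achievable.
\item The profile $\displaystyle\min\Bigl\{\frac{A_1\lambda}{\sigma^2},\ \frac{A_2}\Lambda\sqrt{\lambda/L}\Bigr\}$ is not achievable.
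\item For $\sigma=0$, the profile $\displaystyle\frac{4\pi}\Lambda\,\psi\Bigl(\frac{\log(L/\lambda)}\Lambda\Bigr)\sqrt{\lambda/L}$ is achievable if $\int_0^1\psi<1$, and it is not achievable if $\int_0^1\psi>1$.
\end{enumerate}
\end{corollary}

\begin{proof}
In each case we fix a large $R$, let $\Lambda\to\infty$, and apply the two theorems to a constant multiple of the profile.

For the minimum in (i), the integrand of $\mathcal I_R^+$ vanishes outside $[m/R,LR]$ and is at most $\min\{2\sqrt{aRL}/\sigma^2,4\pi/\Lambda\}$. The range $a\le L\exp(-\Lambda)/(R\Lambda^2)$ contributes at most $4/\Lambda$. Hence
\[
\mathcal I_R^+\le\frac{4\pi}\Lambda\bigl(\Lambda+2\log(R\Lambda)\bigr)+\frac4\Lambda\longrightarrow4\pi.
\]
In (ii), $\varrho=A_2/\Lambda$ on $[L\exp(-\Lambda),L]$, so $\mathcal I_R^-\ge A_2(\Lambda-4\log R)/\Lambda\to A_2$. In (iii), $\mathcal I_R^\pm\to4\pi\int_0^1\psi$ by uniform continuity.
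\end{proof}

\begin{remark}
The logarithm is the cost of serving all scales together. Let $\sigma=0$ and fix any $\lambda_0\in[m,L]$. Theorem~\ref{thm:region}(ii) applies to $\varrho(\lambda)=c\min\{\lambda/\lambda_0,\lambda_0/\lambda\}^{1/2}$ with an absolute constant $c>0$. So any single scale can be accelerated with no logarithmic loss.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{thm:budget} limits samplers for every class of targets that contains these Gaussians. Its proof allows the sampler to know the eigenvalues of $P$. It takes $d$ large compared with $N$, which cannot be avoided because $d$ exact queries determine $P$. It also uses the positivity of $\widehat\mu$, so estimators with signed weights are not covered.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:budget}}\label{sec:proof-budget}

We first prove the inequality in a polynomial model of computation, where a query is a multiplication by $\lambda$. We then reduce arbitrary samplers to this model.

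\begin{definition}\label{def:krylov}
Let $q\ge1$, and let $\mathcal K_0=\R^q$ be the constants in the space of $\R^q$-valued polynomials in $\lambda$. For $n=1,\dots,N$, choose $p_n\in\mathcal K_{n-1}$ and set $\mathcal K_n=\mathcal K_{n-1}+\R\,\lambda p_n$. A \emph{Krylov family of order $N$} is a finite sum
\[
W_\lambda=\lambda\sum_if_i(\lambda)f_i(\lambda)^\top,\qquad f_i\in\mathcal K_N.
\]
The \emph{risk} of a random Krylov family is
$\mathcal R(\lambda):=\E\bigl[(\tr W_\lambda-1)^2+2\|W_\lambda\|_F^2\bigr]$.
\end{definition}

Equivalently, $\mathcal R(\lambda)=\E(\xi^\top W_\lambda\xi-1)^2$ for an independent standard Gaussian vector $\xi$. We use the substitution
\[
\lambda(s):=\frac{L-ms^2}{1-s^2},\qquad \re s\ge0.
\]
In the closed right half-plane, including infinity, its only pole is a simple one at $s=1$. The half-line $s=\ii\ell$, $\ell>0$, is mapped onto $(m,L)$, with
\begin{equation}\label{eq:ell}
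\ell^2=\frac{L-\lambda}{\lambda-m}.
\end{equation}
For $s>0$, let $\omega_s(\ell)=\frac{2s}{\pi(s^2+\ell^2)}$. This probability density on $(0,\infty)$ is the Poisson kernel of the half-plane for even boundary data.

\begin{lemma}[One Blaschke factor per query]\label{lem:blaschke}
Let $W$ be a Krylov family of order $N$. Write $W(\ell)=W_{\lambda(\ii\ell)}$ and $w(\ell)=\tr W(\ell)$. There is a continuous family of real matrices $K(\ell)$, depending measurably on $p_1,\dots,p_N$, such that
\begin{equation}\label{eq:energy}
\int_0^\infty\|K(\ell)\|_F^2\,d\ell=2\pi N
\end{equation}
and, for every $s\in(0,\sqrt\kappa\,]$,
\begin{equation}\label{eq:key}
\int_0^\infty w\,\omega_s\,d\ell\le\int_0^\infty\min\Bigl\{2w,\ \|K\|_F\|W\|_F+\frac{2w}\ell\Bigr\}\,\omega_s\,d\ell.
\end{equation}
\end{lemma}

\begin{proof}
Call a rational function of $s$ \emph{regular} if it has real coefficients and no pole in the closed right half-plane, including infinity.

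\smallskip\noindent\textbf{Step 1: cancelling the poles.}
We construct unit vectors $y_n\in\R^q$ and matrices
\[
B_0=I,\qquad B_n(s)=\Bigl(I-\frac2{s+1}\,y_ny_n^\top\Bigr)B_{n-1}(s),
\]
such that $B_n(s)p(\lambda(s))$ is regular for every $p\in\mathcal K_n$. This is clear for $n=0$. Suppose it holds for $n-1$. Then $g(s)=B_{n-1}(s)p_n(\lambda(s))$ is regular. Let $y_n=g(1)/\|g(1)\|$, or a fixed unit vector if $g(1)=0$. At $s=1$ the new factor is the projection onto $y_n^\perp$. Hence $B_n(s)p_n(\lambda(s))$ vanishes at $s=1$ and stays regular after multiplication by $\lambda(s)$. Elements of $\mathcal K_{n-1}$ still give regular functions, so the induction is complete.

\smallskip\noindent\textbf{Step 2: the size of the product.}
Put $B=B_N$ and $\Theta(s)=B(s)^\top B(s)$. The $n$-th factor multiplies $y_n$ by $(s-1)/(s+1)$ and fixes $y_n^\perp$. So $\Theta$ is regular, and it is unitary on the imaginary axis. At infinity,
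\[
I-\Theta(s)=\frac4s\sum_{n=1}^Ny_ny_n^\top+O(|s|^{-2}).
\]
If $\phi$ is regular and $\phi(s)=c/s+O(|s|^{-2})$, Cauchy's theorem gives
\[
\int_\R\re\phi(\ii\ell)\,d\ell=\pi c,\qquad\int_\R\phi(\ii\ell)^2\,d\ell=0.
\]
The second identity shows that $\int(\re\phi)^2=\frac12\int|\phi|^2$. Define $K(\ell)=\re(I-\Theta(\ii\ell))$. Applying these facts entrywise and using unitarity, we get
\[
\int_\R\|K\|_F^2\,d\ell=\frac12\int_\R\|I-\Theta\|_F^2\,d\ell=\int_\R\re\tr(I-\Theta)\,d\ell=4\pi N.
\]
Since $K$ is even, \eqref{eq:energy} follows.

\smallskip\noindent\textbf{Step 3: a sign on the real axis.}
The vectors $g_i(s)=B(s)f_i(\lambda(s))$ are regular by Step 1. Hence so is
\[
F(s):=\frac{s-1}{s+1}\,\lambda(s)\sum_ig_i(s)^\top g_i(s)=-\frac{L-ms^2}{(1+s)^2}\sum_ig_i(s)^\top g_i(s).
\]
For real $s\in(0,\sqrt\kappa\,]$ the vectors $g_i(s)$ are real, so $F(s)\le0$. By the Poisson formula,
\begin{equation}\label{eq:sign}
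\int_0^\infty\re F(\ii\ell)\,\omega_s(\ell)\,d\ell\le0.
\end{equation}
On the imaginary axis, $F(\ii\ell)=\bigl(1-\frac2{1+\ii\ell}\bigr)\tr(\Theta W)$, and the prefactor has modulus one. Also $|\tr(\Theta W)|\le w$, because $\Theta$ is unitary and $W\succeq0$. Therefore $w-\re F\le2w$, and
\[
w-\re F=\tr(KW)+\re\frac{2\tr(\Theta W)}{1+\ii\ell}\le\|K\|_F\|W\|_F+\frac{2w}\ell.
\]
Integrating these two bounds against $\omega_s$ and using \eqref{eq:sign} gives \eqref{eq:key}.
\end{proof}

By \eqref{eq:key}, a small risk near the scale $\ell=s$ forces $K$ to be large there. By \eqref{eq:energy}, the total size of $K$ is fixed. We now add up the scales.

\begin{proposition}[Budget inequality for Krylov families]\label{prop:krylov}
Let $e$ be a profile and $R>1$. If a random Krylov family of order $N$ satisfies $\mathcal R(\lambda)\le2/(Ne(\lambda))\le1/R$ on $[m,L]$, then \eqref{eq:budget} holds.
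\end{proposition}

\begin{proof}
Put $r=R^{-1/2}$. We may assume $r<1/15$ and $\kappa>R^4$. The hypothesis gives
\[
|\E w-1|\le r,\qquad\E\|W_\lambda\|_F^2\le\frac1{Ne(\lambda)}.
\]
Let $k(\ell)=\E\|K(\ell)\|_F^2/N$. Then $\int_0^\infty k=2\pi$ and $\E\|K\|_F\|W\|_F\le\sqrt{k/e}$, where $e$ is evaluated at $\lambda(\ii\ell)$.

Fix $a\in[R^2m,L/R^2]$ and put $s=\sqrt{L/a}\le\sqrt\kappa$. Let $I_a$ be the interval of those $\ell$ for which $\lambda=\lambda(\ii\ell)$ lies in $[a/R,aR]$. There $Rm\le\lambda\le L/R$, so \eqref{eq:ell} gives
\begin{equation}\label{eq:compare}
1-r^2\le\ell^2\lambda/L\le(1-r^2)^{-1}.
\end{equation}
Thus $2/\ell\le2.1r$ on $I_a$, and $I_a\supset[r's,s/r']$ with $r'=r/\sqrt{1-r^2}$. The complement of $I_a$ has $\omega_s$-mass at most $4r'/\pi\le1.3r$.

In \eqref{eq:key}, use the second term of the minimum on $I_a$ and the first term elsewhere. Taking expectations yields
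\[
1-r\le(1+r)(2.6r+2.1r)+\int_{I_a}\sqrt{k/e}\;\omega_s\,d\ell.
\]
So the last integral is at least $1-7r$. By \eqref{eq:compare}, $e\ge\sqrt{1-r^2}\,\varrho/\ell$ on $I_a$. The Cauchy--Schwarz inequality now gives
\[
(1-7r)^2\sqrt{1-r^2}\ \inf_{[a/R,\,aR]}\varrho\ \le\int_0^\infty\ell\,k(\ell)\,\omega_s(\ell)\,d\ell.
\]
The factor in front of the infimum is at least $1-15r$. Integrate with respect to $da/a=2|ds|/s$. Since $\int_0^\infty\ell\,\omega_s(\ell)\,ds/s=1$ for every $\ell$, the right side integrates to at most $2\int_0^\infty k=4\pi$.
\end{proof}

The next result shows that, in high dimension, no sampler does better than a random Krylov family.

\begin{proposition}[Reduction of arbitrary samplers]\label{prop:reduction}
Suppose an $N$-query sampler guarantees $e$, and $\Delta:=2/(Ne)\le1$. For every $\eps\in(0,1)$ there is a random Krylov family of order $N$ with $\mathcal R\le\Delta+2\eps$ on $[m,L]$.
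\end{proposition}

\begin{proof}
We may take $\sigma=0$, because a sampler can add the noise itself. The proof uses a grid size $J$, an integer $N'$, a tolerance $\delta$ and a multiplicity $d_0$, chosen in this order.

\smallskip\noindent\textbf{Step 1: finitely many outputs.}
Let $x_1,\dots,x_N$ be the queries. Let $\widehat\Sigma=\int\theta\theta^\top\widehat\mu(d\theta)$, which is almost surely finite by \eqref{eq:ess}. Put $q=N+N'$, draw $x_{N+1},\dots,x_q$ independently from $\mathcal N(0,\widehat\Sigma)$, and replace $\widehat\mu$ by their empirical measure. This increases the left side of \eqref{eq:ess} by $2\E(\lambda u^\top\widehat\Sigma u)^2/N'\le8/N'$.

\smallskip\noindent\textbf{Step 2: a random target.}
Let $m=\lambda_1<\dots<\lambda_J=L$ be equally spaced and let $d=Jd_0$. Take $P=\sum_j\lambda_j\Pi_j$, where the $\Pi_j$ project onto a Haar-random orthogonal decomposition of $\R^d$ into subspaces of dimension $d_0$.

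Condition on the internal randomness of the sampler, including the Gaussian seeds used in Step 1. Set $V_0=\{0\}$. For $i=1,\dots,q$, choose a unit vector $v_i\perp V_{i-1}$ with $x_i\in V_{i-1}+\R v_i$, as a measurable function of the earlier answers. Then set
\[
V_i=V_{i-1}+\R v_i+\R Px_i\quad(i\le N),\qquad V_i=V_{i-1}+\R v_i\quad(i>N).
\]
By induction there are polynomial vectors $p_i\in\mathcal K_{\min\{i-1,N\}}$, with the spaces $\mathcal K_n$ built from $p_1,\dots,p_N$, such that $x_i=\sum_{a=1}^qp_{i,a}(P)v_a$. If $\mathsf V$ is the matrix with columns $v_1,\dots,v_q$, this gives
\begin{equation}\label{eq:poly}
\Pi_jx_i=\Pi_j\mathsf V\,p_i(\lambda_j).
\end{equation}

We claim that, given the answers before step $i$, the law of $P$ is invariant under $P\mapsto OPO^\top$ for all orthogonal $O$ that fix $V_{i-1}$ pointwise. This holds for $i=1$. For the induction step with $i\le N$, restrict to the compact subgroup that also fixes $v_i$, and hence $x_i$. The map $P\mapsto Px_i$ is equivariant under this subgroup. Conditioning on its value therefore preserves invariance under the stabilizer of that value, which is the group fixing $V_i$. For $i>N$ there is no further conditioning, and the group only shrinks.

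Consequently, the conditional law of $(v_i^\top\Pi_jv_a)_{a\le i}$ is unchanged if $v_i$ is replaced by an independent uniform unit vector $v$ of $V_{i-1}^\perp$. This space has codimension at most $2q$. Given $P$, the variable $v^\top\Pi_jv_a$ has second moment at most $1/(d-2q)$ for $a<i$. The variable $v^\top\Pi_jv$ has mean between $(d_0-2q)/d$ and $d_0/(d-2q)$, and variance at most $2/(d-2q)$. So the matrices $\Gamma_j=J\,\mathsf V^\top\Pi_j\mathsf V$ converge in probability to $I_q$ as $d_0\to\infty$. The event
\[
\Omega=\{(1-\delta)I\preceq\Gamma_j\preceq(1+\delta)I\ \text{ for all }j\}
\]
thus has probability tending to one.

\smallskip\noindent\textbf{Step 3: the risk on the grid.}
Define
\[
W_\lambda=\mathbf 1_\Omega\,\frac\lambda{dN'}\sum_{i>N}p_i(\lambda)p_i(\lambda)^\top,
\qquad
A_j=\frac{\lambda_j}{d_0N'}\sum_{i>N}\Pi_jx_ix_i^\top\Pi_j.
\]
Then $W$ is a random Krylov family of order $N$. On $\Omega$, \eqref{eq:poly} shows that $A_j$ has the same nonzero eigenvalues as $W_{\lambda_j}^{1/2}\Gamma_jW_{\lambda_j}^{1/2}$. They agree with those of $W_{\lambda_j}$ up to factors in $[1-\delta,1+\delta]$.

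Let $u$ be uniform on the unit sphere of the range of $\Pi_j$. Then $\lambda_j\widehat\mu(h_u)=d_0\,u^\top A_ju$. As a function of $u$, this has mean $\tr A_j$ and variance
\[
\frac2{d_0+2}\bigl(d_0\|A_j\|_F^2-(\tr A_j)^2\bigr)\ge\frac{2(d_0-q)}{d_0+2}\|A_j\|_F^2,
\]
since $A_j$ has rank at most $q$. Averaging the guarantee over $P$ and $u$ gives
\[
\E\Bigl[(\tr A_j-1)^2+\frac{2(d_0-q)}{d_0+2}\|A_j\|_F^2\Bigr]\le\Delta(\lambda_j)+\frac8{N'}.
\]
Hence $\mathcal R(\lambda_j)\le\Delta(\lambda_j)+8/N'+O(\delta+q/d_0)+\mathbb P(\Omega^c)$, with an absolute implied constant. For any $J$, we can choose $N'$, $\delta$ and $d_0$ so that $\mathcal R(\lambda_j)\le\Delta(\lambda_j)+\eps$ for all $j$.

\smallskip\noindent\textbf{Step 4: between grid points.}
The expression averaged in $\mathcal R$ is a polynomial in $\lambda$ of degree at most $4N+2$. Let $J$ be large, and apply Lagrange interpolation at $4N+3$ nearly equally spaced grid points. It shows that $\mathcal R$ is a polynomial as well. Since $0\le\mathcal R(\lambda_j)\le2$, its Lipschitz constant on $[m,L]$ is bounded in terms of $N$, $m$ and $L$ only. As $\Delta$ is uniformly continuous, a sufficiently large $J$ gives $\mathcal R\le\Delta+2\eps$ everywhere.
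\end{proof}

\subsubsection{Completing the Proof of Theorem~\ref{thm:budget}}

\begin{proof}
The function $\Delta=2/(Ne)$ is continuous, positive and smaller than $1/R$. For every small $\beta>0$, Proposition~\ref{prop:reduction} gives a random Krylov family of order $N$ with $\mathcal R\le(1+\beta)\Delta\le1/R$. Apply Proposition~\ref{prop:krylov} to $e/(1+\beta)$ and let $\beta\to0$. For an achievable profile, apply this result to $(1-\beta_N)e$ and let $N\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:region}(i)}\label{sec:proof-cap}

\begin{proof}
Only the noise cap remains, so let $\sigma>0$. Take $d=1$ and $P=\lambda$. Given the internal randomness, the answers have density proportional to $\prod_n\exp(-(G_n-\lambda x_n)^2/2\sigma^2)$. The score $\sigma^{-1}\sum_nx_n\zeta_n$ is a sum of martingale differences. By \eqref{eq:local}, the Fisher information satisfies
\[
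\mathsf I_N(\lambda)=\sigma^{-2}\sum_n\E x_n^2\le\frac{(1+\beta_N)N}{\sigma^2\lambda}.
\]
Let $\varpi$ be a $C^1$ probability density with compact support in $(m,L)$ and $\int\varpi'^2/\varpi<\infty$. The van Trees inequality \cite{GL95}, for the estimand $1/\lambda$, states that
\[
\int\E\,(\widehat\mu(h_u)-1/\lambda)^2\,\varpi\,d\lambda\ \ge\ \frac{\bigl(\int\lambda^{-2}\varpi\,d\lambda\bigr)^2}{\int\mathsf I_N\,\varpi\,d\lambda+\int\varpi'^2/\varpi\,d\lambda}.
\]
The mean squared error on the left is at most $2/(\lambda^2N(1-\beta_N)e(\lambda))$. Multiply by $N$, let $N\to\infty$, and let $\varpi$ concentrate at a point $\lambda$. This gives $2/(\lambda^2e(\lambda))\ge\sigma^2/\lambda^3$, which is the claim. The endpoints follow by continuity.
\end{proof}

\section{Examples}

\subsection{Generalized non-reversible Langevin Monte Carlo}

With stepsize $\eta$ and $\mathbf z_n=(\theta_n,r_n)$, the SG-GNLMC scheme of \cite{NWWZ26} reads
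\begin{equation}\label{eq:gnlmc}
\mathbf z_{n+1}=\mathbf z_n-\eta(\mathcal D+\mathcal Q)\begin{pmatrix}P\theta_n+\sigma\zeta_n\\ r_n\end{pmatrix}+\sqrt{2\eta\mathcal D}\,\xi_{n+1},
\qquad\widehat\mu=\frac1N\sum_{n=0}^{N-1}\delta_{\theta_n},
\end{equation}
with independent standard Gaussian $\xi_n$. It includes the non-reversible, Hessian-free high-resolution and gradient-adjusted algorithms studied there. Because it is linear, no large dimension is needed.

\begin{proposition}\label{prop:gnlmc}
Fix $d\ge1$, any number of auxiliary variables, and any $\mathcal D$, $\mathcal Q$, $\eta$ and $N$. Run \eqref{eq:gnlmc} from $\mathbf z_0=0$ on the targets $P=\lambda I_d$. If $e$ is a profile, $R>1$, and $\ESS(\|\theta\|^2)\ge Ne(\lambda)\ge2R$ for all $\lambda\in[m,L]$, then \eqref{eq:budget} holds.
\end{proposition}

\begin{proof}
Collect all Gaussian inputs in one vector $\xi$. Each coordinate of each iterate has the form $p(\lambda)^\top\xi$, and each step multiplies $d$ of these polynomials by $\lambda$. Hence $\widehat\mu(\lambda\|\theta\|^2/d)=\xi^\top W_\lambda\xi$ for a Krylov family of order $Nd$. Under $\mu$ this observable has mean $1$ and variance $2/d$. So $\mathcal R(\lambda)\le2/(Nd\,e(\lambda))\le1/R$, and Proposition~\ref{prop:krylov} applies with $Nd$ in place of $N$.
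\end{proof}

The same proof covers time-dependent coefficients and explicit splitting schemes.

\subsection{The reversible baseline and high-variance gradients}

For $\sigma>0$, consider the overdamped scheme driven by the gradient noise alone, with the averaged output of Leimkuhler and Matthews \cite{LM13}:
\begin{equation}\label{eq:baseline}
x_0=0,\qquad x_{n+1}=x_n-\frac{2\,G_n}{\sigma^2+L},\qquad\theta_n=\sqrt{1+L/\sigma^2}\ \frac{x_n+x_{n+1}}2.
\end{equation}
The chain $(x_n)$ is reversible, and $\widehat\mu$ is the empirical measure of $\theta_0,\dots,\theta_{N-1}$.

\begin{proposition}\label{prop:baseline}
The scheme \eqref{eq:baseline} locally achieves $e_0(\lambda)=2\lambda/(\sigma^2+L+\lambda)$. Every locally achievable profile satisfies $e\le(1+2L/\sigma^2)\,e_0$.
\end{proposition}

\begin{proof}
Along an eigenvector, $(x_n)$ is a Gaussian autoregression with coefficient $1-2\chi$, where $\chi=\lambda/(\sigma^2+L)\in(0,1)$. Its variance increases to $\sigma^2/(\lambda(\sigma^2+L-\lambda))\le1/\lambda$, which gives \eqref{eq:local}. In stationarity, $\theta_n$ has variance $1/\lambda$ and autocorrelation $C(n)=(1-\chi)(1-2\chi)^{|n|-1}$ for $n\ne0$. The squares $\theta_n^2$ have autocorrelation $C(n)^2$, and $\sum_{n\in\mathbb Z}C(n)^2=(1+\chi)/(2\chi)=1/e_0(\lambda)$. The initial transient decays geometrically, uniformly on $[m,L]$. This proves the first claim. The second follows from Theorem~\ref{thm:region}(i).
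\end{proof}

The regime excluded in \cite{NWWZ26} has $\sigma^2$ of order $1/\eta$, with $\eta\to0$ and $L$ fixed. In that regime, on these targets, no local sampler improves on the reversible baseline by more than a factor $1+O(\eta)$.

\section{Explicit Variance Reduction under Quadratic Potentials}

We now construct the samplers of Theorem~\ref{thm:region}(ii). Rescaling space replaces $(\lambda,\sigma^2)$ by $(\lambda/L,\sigma^2/L)$, so we take $L=1$. We may also assume $\sigma>0$. Indeed, if $\sigma=0$, the sampler can add noise of its own, small enough that $e\le2\lambda/\sigma^2$ still holds.

\subsection{A sampler with several momenta}

Choose couplings $c_1,\dots,c_k>0$ and frictions $\gamma_1,\dots,\gamma_k>0$. Define
\[
M(z)=\sum_j\frac{c_j^2}{z+\gamma_j},\qquad\text{and assume }M(1)<1.
\]
The system $\dot y=\sum_jc_jr_j$, $\dot r_j=-c_j\nabla U(y)-\gamma_jr_j$ has a drift of the form \eqref{eq:gnld}. We discretize it by a midpoint rule with step $2$, querying the gradient at an explicit predictor. Starting from $y_0=0$ and $r_{j,0}=0$, set
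\begin{equation}\label{eq:scheme}
\begin{aligned}
x_n&=y_n+\sum_j\frac{c_jr_{j,n}}{1+\gamma_j},
&r_{j,n+1}&=\frac{(1-\gamma_j)r_{j,n}-2c_jG_n}{1+\gamma_j},\\
y_{n+1}&=y_n+\sum_jc_j(r_{j,n}+r_{j,n+1}),\qquad
&\vartheta_n&=\frac{y_n+y_{n+1}}2.
\end{aligned}
\end{equation}

We describe linear filters by generating functions $\sum_na_nw^n$, and put $z=(1-w)/(1+w)$. The unit circle corresponds to $z=\ii t$, and its uniform measure to $dt/(\pi(1+t^2))$. On the circle, $\sigma^{-2}\re(1/M)$ is a continuous, strictly positive rational function. By the Fej\'er--Riesz theorem it equals $|T|^2$ for a real rational function $T(w)$ with no pole in $|w|\le1$. The sampler applies the filter $T$ to $(\vartheta_n)$, obtaining $(\theta_n)$, and returns the empirical measure of $\theta_0,\dots,\theta_{N-1}$. None of this depends on $P$.

For $b\in\R^k$, define the positive definite quadratic form
\begin{equation}\label{eq:V}
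\mathcal V_\lambda(b)=\sum_j\frac{\gamma_jb_j^2}\lambda+\sum_{i,j}\frac{(c_ib_j+c_jb_i)^2}{2(\gamma_i+\gamma_j)}
=\sum_jb_j^2\Bigl(\frac{\gamma_j}\lambda+M(\gamma_j)\Bigr)+\sum_{i,j}\frac{b_ic_i\,b_jc_j}{\gamma_i+\gamma_j}.
\end{equation}

\begin{proposition}[Performance of the sampler]\label{prop:scheme}
Put $\chi=\lambda M(1)$ and $D(z)=(1-\chi)z+\lambda M(z)$. The sampler achieves a profile $1/\tau$ with
\begin{equation}\label{eq:tau}
\tau(\lambda)\le\frac{\mathcal V_\lambda(b)}{2(1-\chi)^2(b^\top c)^2}\qquad\text{whenever }b^\top c\ne0.
\end{equation}
For every $n$, its queries satisfy
\begin{equation}\label{eq:queries}
\E\,h_u(x_n)\le\frac{\sigma^2}{(1-\chi)^2}\min\Bigl\{\frac{M(0)}\lambda,\ \sup_{t\in\R}\Bigl|\frac{M(\ii t)}{D(\ii t)}\Bigr|^2\Bigr\}.
\end{equation}
\end{proposition}

\begin{proof}
The eigendirections decouple, so we take $d=1$ and $P=\lambda$.

\smallskip\noindent\textbf{Step 1: the output spectrum.}
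From \eqref{eq:scheme}, $\vartheta_n=x_n-M(1)G_n$, and the generating functions satisfy $z\vartheta=-M(z)G$. Together with $G=\lambda x+\sigma\zeta$, this gives
\[
\vartheta=-\sigma\,\frac{M(z)}{D(z)}\,\zeta.
\]
We have $\re D>0$ for $\re z\ge0$, and $M/D$ vanishes at $z=\infty$. So the transfer functions of $\vartheta$ and $\theta$ have no pole in $|w|\le1$. By compactness, their coefficients decay geometrically, uniformly in $\lambda\in[m,1]$.

The stationary version of $\sqrt\lambda\,\theta_n$ has spectral density
\[
S(t)=\frac{\lambda\re M(\ii t)}{|D(\ii t)|^2}=\re\frac1{D(\ii t)}.
\]
By the Poisson formula, its variance is $1/D(1)=1$. So there is no stationary bias. Let $C(n)$ be its autocorrelation. Gaussianity and the geometric decay give $N\,\E(\lambda\widehat\mu(h_u)-1)^2\to2\tau(\lambda)$ uniformly in $\lambda$, where
\begin{equation}\label{eq:parseval}
\tau(\lambda)=\sum_{n\in\mathbb Z}C(n)^2=\int_\R\frac{S(t)^2\,dt}{\pi(1+t^2)}\le\frac1\pi\int_\R S(t)^2\,dt.
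\end{equation}
Since $\tau$ is continuous and $\tau\ge1$, the profile $1/\tau$ is achieved.

\smallskip\noindent\textbf{Step 2: the variational bound.}
Put $\lambda'=\lambda/(1-\chi)$, and solve
\[
\dot Y=\sum_jc_jZ_j,\qquad\dot Z_j=-\lambda'c_jY-\gamma_jZ_j,\qquad Y(0)=1,\quad Z_j(0)=0.
\]
The Laplace transform of $Y$ is $(1-\chi)/D$, and the solution decays exponentially. Let $\alpha=2\int_0^\infty Y^2$. By Plancherel's identity, the right side of \eqref{eq:parseval} equals $\alpha/(2(1-\chi)^2)$.

Put $b_j^*=-2\int_0^\infty YZ_j$ and $Q_{ij}=\int_0^\infty Z_iZ_j$. Integrating the derivatives of $Y^2$, $Z_iZ_j$ and $YZ_j$ over $(0,\infty)$ gives
\[
c^\top b^*=1,\qquad Q_{ij}=\frac{\lambda'(c_ib_j^*+c_jb_i^*)}{2(\gamma_i+\gamma_j)},\qquad\lambda'\alpha c_j=\gamma_jb_j^*+2\sum_ic_iQ_{ij}.
\]
Thus the symmetric matrix of $\mathcal V_{\lambda'}$ maps $b^*$ to $\alpha c$, and $\mathcal V_{\lambda'}(b^*)=\alpha$. The Cauchy--Schwarz inequality for this form gives $\alpha(b^\top c)^2\le\mathcal V_{\lambda'}(b)\le\mathcal V_\lambda(b)$. This proves \eqref{eq:tau}.

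\smallskip\noindent\textbf{Step 3: the queries.}
We have $\vartheta_n=(1-\chi)x_n-\sigma M(1)\zeta_n$, and $\zeta_n$ is independent of $x_n$. Also, $\vartheta_n$ is a truncation of its stationary moving average. Hence
\[
(1-\chi)^2\E x_n^2\le\E\vartheta_n^2\le\sigma^2\int_\R\Bigl|\frac MD(\ii t)\Bigr|^2\frac{dt}{\pi(1+t^2)}.
\]
This gives the second bound in \eqref{eq:queries}. By the Cauchy--Schwarz inequality, $|M(\ii t)|^2\le M(0)\re M(\ii t)$. So $|M/D|^2\le M(0)S/\lambda$, which gives the first.
\end{proof}

The first expression in \eqref{eq:V} implies $\mathcal V_\lambda(b)\le\sum_jb_j^2(\gamma_j/\lambda+2M(\gamma_j))$. The choice $b_j=c_j/\gamma_j$ in \eqref{eq:tau} therefore gives
\begin{equation}\label{eq:overdamped}
\tau(\lambda)\le\frac1{(1-\chi)^2}\Bigl(\frac1{2\lambda M(0)}+\frac1{\min_j\gamma_j}\Bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:region}(ii)}\label{sec:proof-design}

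\begin{proof}
Fix $\eps\in(0,1/10)$ and put $\delta=1/\log R$. Below, $O(\eps)$ has an absolute constant. The term $o(1)$ tends to zero as $R\to\infty$ for fixed $\eps$, uniformly in $m$, $\sigma$, $e$ and $\lambda$. It suffices to choose $M$ so that
\begin{equation}\label{eq:goal}
\E\,h_u(x_n)\le1/\lambda\quad\text{and}\quad e(\lambda)\tau(\lambda)\le1+O(\eps)+o(1)\qquad\text{on }[m,1].
\end{equation}
Since $\mathcal I_R^+(e)\ge2\varrho(\lambda)\log R$, we have
\begin{equation}\label{eq:small}
e(\lambda)\le2\pi\delta\sqrt\lambda.
\end{equation}
We will always arrange that
\begin{equation}\label{eq:M0}
M(0)=(1-2\eps)/\sigma^2.
\end{equation}
Whenever $\chi\le\eps$, the first part of \eqref{eq:goal} then follows from \eqref{eq:queries}. In that case \eqref{eq:overdamped} and $e\le2\lambda/\sigma^2$ also give
\begin{equation}\label{eq:easy}
e\tau\le\frac1{(1-\eps)^2}\Bigl(\frac1{1-2\eps}+\frac e{\min_j\gamma_j}\Bigr).
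\end{equation}
A threshold $\sigma_0\le1/2$, depending only on $\eps$, is fixed in Step 3.

\smallskip\noindent\textbf{Step 1: large noise.}
If $\sigma\ge\sigma_0$, use one momentum with $\gamma_1=\eps\sigma_0^2$, and choose $c_1$ by \eqref{eq:M0}. Then $\chi\le c_1^2\le\eps$, and \eqref{eq:small} and \eqref{eq:easy} give \eqref{eq:goal}. From now on $\sigma<\sigma_0$.

\smallskip\noindent\textbf{Step 2: the couplings and frictions.}
For $j\in\mathbb Z$, let
\[
g_j=\frac1{2\pi}\sup\Bigl\{\varrho(\lambda):\ \bigl|\tfrac12\log\lambda-j\eps\bigr|\le\tfrac12\log R-\eps\Bigr\}.
\]
Then $g_j\le\delta$, and only $O(\eps^{-1}\log(\kappa R))$ of the $g_j$ are nonzero. The integrand of $\mathcal I_R^+$ is at least $2\pi g_j$ when $\frac12\log a\in[j\eps,(j+1)\eps]$. Hence $\eps\sum_jg_j\le1$. Define
\[
s_j=\eps+(1-3\eps)\eps\sum_{i\le j}g_i\in[\eps,1-2\eps],\qquad
c_j^2=s_j^2-s_{j-1}^2\le2\eps\delta,\qquad
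\gamma_j=\gamma_*+s_j\exp(j\eps).
\]
Discard the indices with $c_j=0$ and add two more momenta, so that
\[
M(z)=\frac{\eps^2}{z+\gamma_*}+\sum_j\frac{c_j^2}{z+\gamma_j}+\frac\eps{z+1}.
\]
The numerators sum to at most $(1-2\eps)^2+\eps\le1-\eps$. Thus $M(1)\le1-\eps$ and $|M(\ii t)|\le1/|t|$. As $\gamma_*$ runs from $0$ to $1$, $M(0)$ decreases continuously from $\infty$ to a value below $1$. We choose $\gamma_*\in(0,1)$ so that \eqref{eq:M0} holds. It is the smallest friction.

\smallskip\noindent\textbf{Step 3: locality.}
For $\lambda\le\eps$ we have $\chi\le\eps$, which was treated above. Let $\lambda>\eps$. If $t^2\ge2/\eps$, then
\[
|D(\ii t)|\ge\eps|t|-1/|t|\ge1/|t|\ge|M(\ii t)|.
\]
If $t^2<2/\eps$, then $|D|\ge\lambda\re M\ge\eps^2/(1+t^2)$, and $M/D=\lambda^{-1}(1-(1-\chi)\ii t/D)$. So $\sup_t|M/D|\le C_\eps$ for a constant depending only on $\eps$. Take $\sigma_0=\min\{1/2,\eps/C_\eps\}$. Since $1-\chi\ge\eps$, \eqref{eq:queries} gives $\E h_u(x_n)\le1\le1/\lambda$.

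\smallskip\noindent\textbf{Step 4: stiff modes and modes handled by the smallest friction.}
If $\lambda\ge\eps^4$, take $b$ in \eqref{eq:tau} supported on the momentum with friction $1$ and coupling $\sqrt\eps$. This gives $\tau\le2\eps^{-7}$, so $e\tau=o(1)$ by \eqref{eq:small}. If $\lambda<\eps^4$ and $e(\lambda)\le\eps\gamma_*$, then \eqref{eq:easy} gives $e\tau\le1+O(\eps)$.

\smallskip\noindent\textbf{Step 5: the remaining modes.}
Now $\lambda<\eps^4$ and $\gamma_*<e(\lambda)/\eps=o(1)\sqrt\lambda$. Put
\[
t_j=j\eps-\tfrac12\log\lambda,\qquad\mathcal W=\{j:|t_j|\le\log(1/\eps)\},\qquad g=\frac{\varrho(\lambda)}{2\pi}.
\]
Let $s=s_{\min\mathcal W-1}\ge\eps$ and $\nu=s\sqrt\lambda$. For large $R$ and $j\in\mathcal W$, we have $g_j\ge g$ and $s\le s_{j-1}\le s_j\le(1+o(1))s$. Therefore
\[
c_j^2\ge c_*^2:=2s(1-3\eps)\eps g,\qquad\gamma_j=(1+o(1))\,\nu\exp(t_j),\qquad j\in\mathcal W.
\]

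Next we bound $\gamma_jM(\gamma_j)$ for $j\in\mathcal W$. The first term of $M$ and the terms with $i\le j$ contribute at most $s_j^2$. For $i>j$ we have $\gamma_j/\gamma_i\le2\exp((j-i)\eps)$, so these terms contribute at most $4\delta$. The last term contributes at most $\eps\gamma_j\le2\nu\le2\eps s^2$. So $\gamma_jM(\gamma_j)\le(1+2\eps+o(1))s^2$. Since $\nu/\lambda=s^2/\nu$, it follows that
\[
\frac{\gamma_j}\lambda+M(\gamma_j)\le(1+2\eps+o(1))\,\frac{2s^2}\nu\cosh t_j.
\]

Choose $b_j=1/(c_j\cosh t_j)$ for $j\in\mathcal W$, and let all other entries of $b$ vanish. Put $\Xi=b^\top c=\sum_{\mathcal W}1/\cosh t_j$. Comparison with $\int_\R dt/\cosh t=\pi$ gives $\eps\Xi=\pi+O(\eps)$. Since $\gamma_i+\gamma_j\ge\eps\nu$ on $\mathcal W$, the second expression in \eqref{eq:V} gives
\[
\mathcal V_\lambda(b)\le(1+2\eps+o(1))\,\frac{2s^2\,\Xi}{\nu c_*^2}+\frac{\Xi^2}{\eps\nu}.
\]
The last term is $o(1)$ times the preceding one, because $c_*^2/s^2\le2\delta$. As $\chi\le\eps$, \eqref{eq:tau} yields
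\[
\tau(\lambda)\le(1+O(\eps)+o(1))\,\frac{s^2}{\nu c_*^2\,\Xi}=\frac{1+O(\eps)+o(1)}{2\pi g\sqrt\lambda}=\frac{1+O(\eps)+o(1)}{e(\lambda)}.
\]
This proves \eqref{eq:goal}. Taking $\eps$ small and then $R$ large completes the proof.
\end{proof}

\begin{remark}[Exact gradients]
When $\sigma=0$, the output filter can be dropped. Add to the answers a stationary Gaussian noise with spectral density $\re M/|M-M(1)z|^2$. The transfer function from this noise to $x$ is $-(M-M(1)z)/D$. The queries themselves then have spectral density $S/\lambda$. So the constant $4\pi$ is attained by a plain average over the iterates.
\end{remark}

\begin{remark}[Other observables]
In stationarity, the eigencoordinates of the output are independent Gaussian processes. A Hermite polynomial with multi-index $(n_i)$ has autocorrelation $\prod_iC_{\lambda_i}(n)^{n_i}$, and different multi-indices are uncorrelated at all lags. For degree at least two, the Cauchy--Schwarz inequality bounds the integrated autocorrelation time by the largest $\tau(\lambda_i)$ with $n_i>0$. For degree one, that time is $S(0)=1/(\lambda M(0))\le2/((1-2\eps)e(\lambda))$. So the sampler controls every $h\in L^2(\mu)$ through the least efficient eigendirection on which $h$ depends, losing at most a factor of about two.
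\end{remark}

\section{Conclusion}

For high-dimensional Gaussian targets with many scales, we have determined how much variance reduction is possible per stochastic gradient. Every algorithm has a total efficiency of at most $4\pi$ to divide among the scales. For samplers whose queries stay at the scale of the target, gradient noise caps each scale separately. A non-reversible scheme with several momenta realizes every slowly varying allocation that respects these two limits. Thus adaptivity and nonlinearity bring no further gain at leading order, and non-reversibility brings none once $\sigma^2$ is much larger than $L$.

The limits apply to every class of targets that contains the Gaussians. The matching sampler is analyzed only for Gaussian targets and additive noise of known variance. We do not know whether its cost can be matched, up to a dimension factor, on general log-concave targets, or whether signed estimators obey the same budget.

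\end{document}
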